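\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\renewcommand{\thealgorithm}{\Alph{algorithm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\pp}{p_{\mathrm{pre}}}
\newcommand{\pn}{p_{\mathrm{noise}}}
\newcommand{\one}{\mathbf{1}_S}

\title{Sharp Error Bounds for Hard-Constrained Diffusion Guidance:\\ A Martingale Shortfall Approach}
\author{Claude}
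\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from a pretrained diffusion model conditioned on a possibly rare event, with guidance learned from unguided trajectories. Guo, Tang and Xu bounded the total variation error of such samplers by the uniform error in the guidance drift, plus the score error divided by the probability of the event. We replace the uniform error by off-policy mean-square errors, and the probability by its square root. For their samplers we obtain the sharp rate $\gamma\sqrt{\log(1/\gamma)}$ in a weighted mean-square error $\gamma$. We then give a better sampler, which computes the denominator of the guidance by integrating the learned gradient along the trajectory. If $\beta^2$ is the normalized covariation loss, its guidance error with $N$ expected rollouts is at most $\frac12\big(\sqrt{\beta^2+(N-1)^2}-(N-1)\big)$. This is the exact minimax error of rollout samplers whenever it is below $1/2$ and $N$ is at most half the cost of rejection sampling. A variant has the same error bound and satisfies the constraint with probability one. The bounds are dimension-free and hold for every Borel constraint set of positive probability.
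\end{abstract}

\section{Introduction}\label{sc1}

A diffusion model trained on a large dataset is often asked afterwards for samples of a special kind, such as designs that meet a specification or scenarios extreme enough for a stress test. The target is then $\pd^S$, the data distribution conditioned on a set $S$. Discarding the samples that miss $S$ costs $1/\rho$ rollouts per output, where $\rho$ is the probability of $S$ under the model. Guidance avoids this cost by adding to the pretrained dynamics $dY_t=\bar f(t,Y_t)dt+\bar g(t)dB_t$ the drift of Doob's $h$-transform,
\[
\bar g(t)^2\nabla\log h(t,Y_t),\qquad h(t,y)=P(Y_T\in S\mid Y_t=y).
\]

Guo, Tang and Xu \cite{GTX} learn approximations $\hat h\approx h$ and $q\approx\nabla h$ by regression along pretrained trajectories, and guide with the ratio $\mu=q/\hat h$. Their end-to-end guarantee \cite[Theorem 4.4]{GTX} bounds the total variation error by
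\begin{equation}\label{eq:old}
\frac{3}{2\rho_0}\TV(p(T,\cdot),\pn)+\Big(\frac{3\varepsilon_s}{2\rho_0}+\eta\Big)\sqrt{\frac T2}.
\end{equation}
Here $\rho_0=\pd(S)$, the first term is the error in the initial noise, $\varepsilon_s$ bounds the $L^2$ score error at each time, and $\eta=|\nabla\log h-\mu|_\infty$.

The regressions control mean-square errors and not $\eta$. A footnote in \cite{GTX} points out this mismatch and conjectures that $\nabla\log h$ can be learned pointwise. However, $\eta=\infty$ for every $\mu$ that is continuous on $[0,T]\times\R^d$ (Remark \ref{rk:void}). In addition, the learned sampler may miss $S$, and \eqref{eq:old} comes with no lower bound. This leads to the question of how accurately one can sample given only the off-policy errors.

\paragraph{Our work and contribution.}
Let $\varepsilon$ be the pretraining error and $\iota$ the bias from starting at unconditioned noise, both defined in Section \ref{sc2}. With expectation under the pretrained model, let
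\[
\beta^2=\frac1{\rho^2}\,\E\int_0^T\bar g^2|q-\nabla h|^2\,dt .
\]
Up to the time weight and the normalization, this is the covariation loss of \cite{GTX}. We discard $\hat h$ and guide with $q/L_t$, where $L$ is the running stochastic integral of $q$, started from $N\rho$. The process $L$ is then proportional to the likelihood ratio of the sampler, so it can also be used to accept or reject the trajectory. Our main result, Theorem \ref{thm:main}, shows that the output law $\hat p$ satisfies
\begin{equation}\label{eq:new}
\TV(\pd^S,\hat p)\le\frac{\varepsilon}{2\sqrt{\rho_0}}+\iota+\Psi_N(\beta),\qquad
\Psi_N(\beta):=\frac{\sqrt{\beta^2+(N-1)^2}-(N-1)}2,
\end{equation}
with at most $N$ rollouts in expectation. One rollout gives $\Psi_1(\beta)=\beta/2$. For $N>1$ the error is of second order, since $\Psi_N(\beta)\le\beta^2/(4(N-1))$. At a slightly higher cost, the output lies in $S$ almost surely.

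For the unmodified samplers of \cite{GTX}, we prove \eqref{eq:new} with $4\gamma\sqrt{\log(e/\gamma)}$ as the last term. Here $\gamma$ is defined like $\beta$, with $h\mu$ in place of $q$, and for bounded $\mu$ it is controlled by the two regression errors (Theorem \ref{thm:ratio}).

These bounds are sharp. The term $\varepsilon/(2\sqrt{\rho_0})$ is asymptotically optimal, including its constant (Proposition \ref{prop:lowpre}). The function $\Psi_N$ is the exact minimax guidance error of samplers built from controlled rollouts (Theorem \ref{thm:low}). The ratio sampler cannot avoid the logarithm even if $\hat h=h$ (Proposition \ref{prop:lowratio}). We also give a Wasserstein bound and an exact implementation on a time grid. As in \eqref{eq:old}, the learning errors enter as parameters; we do not study their statistical rates.

\paragraph{Literature review.}
The closest quantitative results concern soft tilts $w\,\pd$. Chang et al.\ \cite{Chang} obtain Wasserstein rates for weights bounded away from zero. Suchkov \cite{Such} allows $w>0$ with $\E w^{-m}<\infty$ and compactly supported data. On a window ending before $T$, he turns a squared Sobolev error $\epsilon$ into a squared total variation error of order $\epsilon^{m/(m+4)}$. Neither result covers indicators. Section \ref{sc52} improves the latter conversion, for every finite $m$, to $\epsilon\log(1/\epsilon)$, and needs no negative moment. Other guarantees use Monte Carlo look-ahead with $h$ bounded below \cite{DOIT}, smooth classifiers with small cross-entropy \cite{SBW}, or Metropolis corrections under uniform value bounds \cite{Stein}. Jaiswal and Farooque \cite{JF} study the $h$ function of an indicator, including the initialization gap.

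Several of our tools come from elsewhere. In financial terms, $L$ is the wealth of an imperfect hedge of a digital option and $\beta$ measures its quadratic risk \cite{FS}. The sampler uses this wealth as num\'eraire \cite{GER}, and its error is an expected shortfall \cite{FL}. Regression for backward SDEs is used for importance sampling in \cite{HKNR}. The acceptance step is truncated rejection sampling \cite{BP,VPNC}, and $\Psi_N$ is Scarf's mean--variance bound \cite{Scarf}. Our rollout lower bound is in the spirit of that of Block and Polyanskiy \cite{BP} for a fixed proposal; here the proposals may be adaptive. Lemma \ref{lem:local} is a variant of the Hellinger process bounds of \cite{KLS}, and maximal inequalities for $h$ along guided paths appear in \cite{Az}. To our knowledge, the sampler and the sharp relation between off-policy loss, cost and sampling error are new.

\paragraph{Organization of the paper.}
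Section \ref{sc2} fixes the setting and Section \ref{sc3} describes the samplers. Upper and lower bounds are proved in Section \ref{sc4}. Section \ref{sc5} treats time grids and general weights.

\paragraph{Notations.}
We write $x_+=\max(x,0)$, $\TV(p,p')=\sup_A|p(A)-p'(A)|$ and $\KL(p,p')=\int\log(dp/dp')\,dp$. The Wasserstein-2 distance is $W_2$, and $\Phi$ is the standard normal distribution function. We abbreviate $1(Y_T\in S)$ to $\one$. Functions inside time integrals are evaluated at $(t,Y_t)$.

\section{Background on diffusion models}\label{sc2}

We use the setting of \cite{GTX}. The forward process $dX_t=f(t,X_t)dt+g(t)dW_t$ starts from $\pd$ on $\R^d$ and has densities $p(t,\cdot)$. The function $g$ is continuous and positive on $[0,T]$. Let $P^\circ$ be the law of $(X_{T-t})_{0\le t\le T}$. Given a learned score $s$, put $\bar g(t)=g(T-t)$ and $\bar f(t,y)=-f(T-t,y)+\bar g(t)^2s(T-t,y)$. The pretrained model is
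\begin{equation}\label{eq:pre}
dY_t=\bar f(t,Y_t)\,dt+\bar g(t)\,dB_t,\qquad Y_0\sim\pn .
\end{equation}
Its path law is $P$, with expectation $\E$, filtration $(\F_t)$ and terminal law $\pp$. The pretraining error is defined by
\[
\varepsilon^2:=2\KL(p(T,\cdot),\pn)+\int_0^Tg(t)^2\,\E_{p(t,\cdot)}|s(t,X)-\nabla\log p(t,X)|^2\,dt .
\]
We use it only through the standard Girsanov bound \cite{SDME,CCL}
\begin{equation}\label{eq:KL}
\KL(P^\circ,P)\le\varepsilon^2/2 .
\end{equation}

Fix a Borel set $S$ with $\rho:=\pp(S)\in(0,1)$. A superscript $S$ denotes conditioning on the terminal value lying in $S$, as in $P^S$, $\E^S$ and $\pp^S$. Throughout, $\bar f$ is locally bounded, \eqref{eq:pre} has a unique nonexplosive weak solution, and $h$ is positive and $C^{1,2}$ on $[0,T)\times\R^d$. These conditions are qualitative and contribute no constants. The martingale $H_t:=P(Y_T\in S\mid\F_t)=h(t,Y_t)$ is continuous on $[0,T]$, with
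\begin{equation}\label{eq:H}
dH_t=\bar g\,\nabla h\cdot dB_t,\qquad H_T=\one,\qquad \E\int_0^T\bar g^2|\nabla h|^2dt\le\rho .
\end{equation}
The density process of $P^S$ with respect to $P$ is $D_t:=H_t/\rho$. Under $P^S$,
\[
dY_t=(\bar f+\bar g^2\nabla\log h)\,dt+\bar g\,d\bar B_t,\qquad Y_0\sim P^S_0=\rho^{-1}h(0,\cdot)\,\pn,
\]
for a Brownian motion $\bar B$ \cite[Proposition 3.1]{GTX}. Practical samplers start from $\pn$, so we set
\[
\iota:=\TV(P_0^S,\pn)=\rho^{-1}\E(H_0-\rho)_+ .
\]
This term should also be added to \eqref{eq:old}, because the Girsanov identity in \cite[Lemma 4.3]{GTX} requires equal initial laws.

\section{Diffusion guidance by integration}\label{sc3}

\subsection{Ratio sampling}

Both algorithms of \cite{GTX} simulate
\begin{equation}\label{eq:ratio}
dY_t=(\bar f+\bar g^2\mu)\,dt+\bar g\,dB_t,\qquad Y_0\sim\pn,
\end{equation}
with $\mu=q/\hat h$. CDG-ML takes $q=\nabla\hat h$, and CDG-MCL learns $q$ separately. We call \eqref{eq:ratio} the \emph{ratio sampler} and denote its output law by $\tilde p$. We allow any Borel $\mu$ that is locally bounded on $[0,T)\times\R^d$. If the solution explodes or has no limit at $T$, the output is arbitrary. The relevant errors are
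\begin{equation}\label{eq:losses}
\begin{gathered}
\alpha^2:=\frac1{\rho^2}\E\int_0^T(\hat h-h)^2dt,\qquad
\beta^2:=\frac1{\rho^2}\E\int_0^T\bar g^2|q-\nabla h|^2dt,\\
\gamma^2:=\frac1{\rho^2}\E\int_0^T\bar g^2|h\mu-\nabla h|^2dt .
\end{gathered}
\end{equation}
Note that $\rho^2\alpha^2$ is the excess martingale loss of \cite{GTX}.

\begin{remark}[Uniform accuracy is unattainable]\label{rk:void}
On the event $\int_0^T|\nabla\log h|^2dt<\infty$, It\^o's formula shows that $\log H_t$ has a finite limit at $T$. The integral is therefore infinite almost surely on $\{Y_T\notin S\}$. Hence every $\mu$ that is locally bounded on the closed strip $[0,T]\times\R^d$ has
\[
|\nabla\log h-\mu|_\infty=\infty\qquad\text{and}\qquad\E\int_0^T|\nabla\log h-\mu|^2dt=\infty .
\]
In contrast, by \eqref{eq:H} and density in $L^2$, smooth compactly supported fields make $\beta$ and $\gamma$ arbitrarily small.
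\end{remark}

\subsection{Integrating the learned gradient}

By \eqref{eq:H}, the denominator of the exact guidance is the stochastic integral of its numerator. We impose the same relation on the learned guidance. Suppose that $\beta<\infty$, fix a level $\ell>0$, and define under $P$
\[
M_t:=\int_0^t\bar g\,q\cdot dB,\qquad \tau:=T\wedge\inf\{t:\ell+M_t=0\},\qquad L_t:=\ell+M_{t\wedge\tau}.
\]
Then $L$ is a nonnegative square-integrable martingale, so $\hat P:=(L_T/\ell)P$ is a probability measure. We write $\hat\E$ for its expectation.

\begin{proposition}\label{prop:sde}
Under $\hat P$, the process $L$ is positive on $[0,T]$, and for a Brownian motion $\hat B$,
\begin{equation}\label{eq:sde}
\begin{aligned}
dY_t&=\Big(\bar f+\bar g^2\frac{q}{L_t}\Big)dt+\bar g\,d\hat B_t,& Y_0&\sim\pn,\\
dL_t&=\bar g^2\frac{|q|^2}{L_t}\,dt+\bar g\,q\cdot d\hat B_t,& L_0&=\ell .
\end{aligned}
\end{equation}
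Solutions of \eqref{eq:sde} with $L>0$ are unique in law. The control $u=\bar gq/L$ satisfies
\[
\hat\E\int_0^T|u_t|^2dt\le2(\sqrt\rho+\rho\beta)^2/\ell^2 .
\]
\end{proposition}

\begin{proof}
Paths on which $L$ vanishes have zero density, and the density on $\F_0$ is one. By Girsanov's theorem for absolutely continuous measures, $\hat B=B-\int u\,dt$ is a $\hat P$-Brownian motion. This gives \eqref{eq:sde}.

For any solution with $L>0$, we have
\[
\log(L_t/\ell)=\int_0^tu\cdot d\hat B+\frac12\int_0^t|u|^2,\qquad dL=q\cdot(dY-\bar f\,dt).
\]
Let $\sigma_n\le T$ be the time at which $\int|u|^2$ reaches $n$, or $T$ if it does not. The density $\ell/L_{\sigma_n}$ turns $Y$ into a solution of \eqref{eq:pre} up to $\sigma_n$. This determines the stopped law, and $n\to\infty$ gives uniqueness. Finally, by Jensen's inequality,
\[
\frac12\hat\E\int_0^{\sigma_n}|u|^2dt=\hat\E\log\frac{L_{\sigma_n}}\ell\le\log\frac{\E L_{\sigma_n}^2}{\ell^2}\le\frac{\E M_T^2}{\ell^2}\le\frac{(\sqrt\rho+\rho\beta)^2}{\ell^2}.\qedhere
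\]
\end{proof}

The resulting algorithm carries one extra scalar along the trajectory.

\begin{algorithm}[ht]
\caption{Guidance by integration}\label{algo}
\begin{algorithmic}
\State {\bf Input}: pretrained model \eqref{eq:pre}, set $S$, field $q$, level $\ell>0$, parameter $\lambda\in[0,1]$
\State Step 1. Simulate $(Y,L)$ from \eqref{eq:sde} with fresh noise (one rollout).
\State Step 2. Accept with probability $\lambda+(1-\lambda)\one\min(1,1/L_T)$. Otherwise return to Step 1.
\State {\bf Output}: $Y_T$, whose law is denoted by $\hat p$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Learning $q$ without $\hat h$]
By It\^o's isometry,
\begin{equation}\label{eq:iso}
\E(\one-H_0-M_T)^2=\rho^2\beta^2,\qquad
\bar\beta^2:=\frac{\Var(\one-M_T)}{\rho^2}=\beta^2+\frac{\Var H_0}{\rho^2}.
\end{equation}
So one can minimize $\beta$ by minimizing $\E(\one-c-M_T)^2$ over $c\in\R$ and $q$. This objective involves only pretrained trajectories and their labels. It avoids the plug-in covariation error that is left unquantified in \cite[Theorem 4.11]{GTX}.
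\end{remark}

\section{Theoretical results}\label{sc4}

\subsection{Total variation bounds}\label{sc41}

The following conditions suffice for the main result.

\begin{assump}\label{as}
(i) $\rho_0:=\pd(S)>0$. (ii) $\varepsilon<\infty$. (iii) $\beta<\infty$.
\end{assump}

The probabilities $\rho$ and $\rho_0$ are comparable when $\varepsilon\le\sqrt{\rho_0}$. Indeed, relative entropy dominates the squared Hellinger distance, so $|\sqrt\rho-\sqrt{\rho_0}|\le\varepsilon/\sqrt2$. We begin with the effect of conditioning on the pretraining error.

\begin{lemma}\label{lem:pre}
Under Assumption \ref{as} (i)--(ii),
\[
\TV(P^{\circ,S},P^S)\le\frac{\varepsilon}{2\sqrt{\rho_0}},\qquad
\iota\le\frac{\varepsilon}{2\sqrt{\rho_0}}+\TV\big(\mathrm{Law}(X_T\mid X_0\in S),\pn\big).
\]
\end{lemma}

\begin{proof}
The chain rule for relative entropy, applied to the variable $\one$, gives $\rho_0\KL(P^{\circ,S},P^S)\le\KL(P^\circ,P)$. Now use \eqref{eq:KL} and Pinsker's inequality. The second bound follows by taking marginals at time zero.
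\end{proof}

Put $N:=\ell/\rho$, and define the \emph{shortfall}
\[
\theta:=\rho^{-1}\,\E(\one-L_T)_+ .
\]
The key observation is that absorbing $L$ at zero, which was needed to obtain a probability density, does not increase the shortfall.

\begin{lemma}\label{lem:short}
Under Assumption \ref{as} (iii), for every $\ell>0$,
\[
\theta\le\rho^{-1}\E(\one-\ell-M_T)_+\le\min\{\iota+\Psi_N(\beta),\ \Psi_N(\bar\beta)\}.
\]
\end{lemma}

\begin{proof}
On $\{\tau<T\}$ we have $L_T=\ell+M_\tau=0$. By optional stopping,
\[
\E[(\one-L_T)_+;\tau<T]=\E[H_\tau;\tau<T]=\E[(H_\tau-\ell-M_\tau)_+;\tau<T].
\]
On $\{\tau=T\}$ the first and last integrands coincide. Hence $\rho\theta=\E(H_\tau-\ell-M_\tau)_+$. Since $(H-\ell-M)_+$ is a submartingale, the first inequality follows.

If $R$ is centered with variance $v^2$, then
\begin{equation}\label{eq:scarf}
\E(R-(N-1))_+=\tfrac12\big(\E|R-(N-1)|-(N-1)\big)\le\Psi_N(v)
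\end{equation}
by the Cauchy--Schwarz inequality. Taking $R=(\one-\rho-M_T)/\rho$ gives the bound $\Psi_N(\bar\beta)$. For $R=(\one-H_0-M_T)/\rho$ we have
\[
\rho^{-1}(\one-\ell-M_T)_+\le\rho^{-1}(H_0-\rho)_++(R-(N-1))_+ ,
\]
and \eqref{eq:iso} and \eqref{eq:scarf} give the bound $\iota+\Psi_N(\beta)$.
\end{proof}

The shortfall governs both the cost and the error of the algorithm.

\begin{lemma}\label{lem:acc}
Suppose that $\theta<1$, and let $\theta':=\lambda(N-1+\theta)$. Algorithm \ref{algo} uses $N/(1-\theta+\theta')$ rollouts in expectation, and $\TV(\pp^S,\hat p)\le\max(\theta,\theta')$. If $\lambda=0$, then
\begin{equation}\label{eq:dens}
\hat p=\frac{1-a}{1-\theta}\,\pp^S,\qquad a(y):=\E[(1-L_T)_+\mid Y_T=y]\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
The product of $L_T$ and the acceptance probability is
\[
V=\min(L_T,\one)+\lambda(L_T-\one)_+ .
\]
So a rollout is accepted with probability $\E V/\ell$, and the accepted path has density $V/\E V$ with respect to $P$. Since $\E(L_T-\one)=\rho(N-1)$,
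\[
\E(\one-V)_+=\rho\theta,\qquad\E(V-\one)_+=\rho\theta',\qquad\E V=\rho(1-\theta+\theta').
\]
This gives the expected cost and \eqref{eq:dens}. If $\E V\le\rho$, the total variation distance from the accepted path law to $P^S$ is
\[
\E(\one/\rho-V/\E V)_+\le\E(\one-V)_+/\rho=\theta .
\]
If $\E V>\rho$, it is $\E(V/\E V-\one/\rho)_+\le\E(V-\one)_+/\rho=\theta'$.
\end{proof}

The three lemmas together give the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold, let $\ell=N\rho$ with $N\ge1$, and let $\bar\theta\in(0,1)$ satisfy $\bar\theta\ge\iota+\Psi_N(\beta)$. Then
\begin{equation}\label{eq:main}
\TV(\pd^S,\hat p)\le\frac{\varepsilon}{2\sqrt{\rho_0}}+\bar\theta
\end{equation}
for each of the following choices of $\lambda$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\lambda=0$. The output lies in $S$ almost surely, $\hat p\le\pp^S/(1-\bar\theta)$, and the expected number of rollouts is at most $N/(1-\bar\theta)$.
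\item $\lambda=\bar\theta/(N-1+\bar\theta)$. The expected number of rollouts is at most $N$. For $N=1$ there is no rejection.
\end{enumerate}
In particular, suppose that $\mathrm{Law}(X_T\mid X_0)=\mathcal N(m_TX_0,\sigma_T^2I)$ and $\pn=\mathcal N(0,\sigma_T^2I)$. Then in case (i), for $N>1$,
\[
\TV(\pd^S,\hat p)\le\frac{\varepsilon}{\sqrt{\rho_0}}+\frac{|m_T|}{2\sigma_T}\,\E_{\pd^S}|X|+\frac{\beta^2}{4(N-1)} .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:short} gives $\theta\le\bar\theta$. In case (i), $\theta'=0$. In case (ii),
\[
\theta'=\bar\theta\,\frac{N-1+\theta}{N-1+\bar\theta}\in[\theta,\bar\theta].
\]
Now \eqref{eq:main}, (i) and (ii) follow from Lemmas \ref{lem:pre} and \ref{lem:acc}. In case (i) the algorithm does not depend on $\bar\theta$, so we may let $\bar\theta$ decrease to $\iota+\Psi_N(\beta)$. The last claim then follows from the bound on $\iota$ in Lemma \ref{lem:pre} and from $\TV(\mathcal N(x,\sigma^2I),\mathcal N(0,\sigma^2I))\le|x|/(2\sigma)$.
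\end{proof}

\begin{remark}[Comparison with \eqref{eq:old}]
The score error now needs to be small relative to $\sqrt{\rho_0}$, rather than $\rho_0$. If the error in the initial noise is known only in total variation, apply the first bound of Lemma \ref{lem:pre} to the model started from $p(T,\cdot)$. The normalization argument of Lemma \ref{lem:acc} then gives \eqref{eq:main} with the entropy term removed from $\varepsilon$ and $\TV(p(T,\cdot),\pn)/\rho$ added.

Case (i) does not require the values of $\rho$, $\beta$ or $\iota$: any $\ell\ge2\rho$ gives a shortfall of at most $\iota+\beta^2/4$. For a single rollout ($\lambda=1$) with an inexact level, the same lemmas give $\TV(\pp^S,\hat p)\le\iota+\beta/2+|\ell/\rho-1|$. Plain rejection sampling is the case $q=0$, $\ell=1$, $\lambda=0$.
\end{remark}

\subsection{Total variation bounds for the ratio sampler}\label{sc42}

We return to \eqref{eq:ratio}. Put $z_t:=\bar g(t)(\nabla\log h-\mu)(t,Y_t)$ and $A_t:=\int_0^t|z|^2$. The usual entropy argument requires a bound on $\E^SA_T$. The next lemma needs only a truncated moment of order one half.

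\begin{lemma}\label{lem:local}
We have $\TV(\pp^S,\tilde p)\le\iota+2\,\E^S[1\wedge\sqrt{A_T}]$.
\end{lemma}

\begin{proof}
At a cost of $\iota$, we may start \eqref{eq:ratio} from $P^S_0$. Let $\sigma=T\wedge\inf\{t:A_t=1\}$ and $Z_t=\int_0^{t\wedge\sigma}z\cdot d\bar B$, so that $\langle Z\rangle_T=1\wedge A_T$. By Novikov's criterion, $e^{-Z_T-\langle Z\rangle_T/2}P^S$ is a probability measure, and under it $Y$ solves \eqref{eq:ratio} up to $\sigma$. Locally bounded drifts give local uniqueness in law. Hence this measure agrees with the law of the sampler on the continuous paths with $A_T<1$. Using $1-e^{-x}\le x$, we bound the remaining distance by
\[
\E^S\big(1-1(A_T<1)\,e^{-Z_T-A_T/2}\big)_+\le\E^S\langle Z\rangle_T+\E^S(Z_T)_+\le\E^S\langle Z\rangle_T^{1/2}+\tfrac12\E^S|Z_T| .
\]
For $\delta>0$, set $\Gamma_t=(\delta+\langle Z\rangle_t)^{1/2}$. Since $1/\Gamma$ decreases, It\^o's formula gives
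\[
\E^S[Z_T^2/\Gamma_T]\le\E^S\int_0^T\Gamma^{-1}\,d\langle Z\rangle\le2\,\E^S\Gamma_T .
\]
By Cauchy--Schwarz, $\E^S|Z_T|\le\sqrt2\,\E^S\Gamma_T$. Let $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:ratio}
Let Assumption \ref{as} (i)--(ii) hold, and suppose that $\gamma\le1$. Then
\[
\TV(\pd^S,\tilde p)\le\frac{\varepsilon}{2\sqrt{\rho_0}}+\iota+4\gamma\sqrt{\log(e/\gamma)},
\]
where the last term is zero if $\gamma=0$. If $\mu=q/\hat h$ is bounded, then $\gamma\le\beta+|\bar g\mu|_\infty\,\alpha$.
\end{theorem}

\begin{proof}
If $\gamma=0$, then $A_T=0$ almost surely and Lemmas \ref{lem:pre} and \ref{lem:local} apply directly. Let $\gamma>0$ and $D_*=\inf_{t\le T}D_t$. If $\tau_x$ is the first time at which $D\le x$, then
\[
P^S(D_*\le x)=\E[D_{\tau_x};\tau_x\le T]\le x .
\]
Consequently,
\[
\E^S[D_*^{-1};D_*>\gamma]\le\int_0^{1/\gamma}\min(1,1/v)\,dv=\log(e/\gamma).
\]
Moreover,
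\[
\E^S[D_*A_T]\le\E^S\int_0^TD_t|z_t|^2dt=\E\int_0^TD_t^2|z_t|^2dt=\gamma^2 .
\]
Splitting according to whether $D_*\le\gamma$ and using Cauchy--Schwarz, we get
\[
\E^S[1\wedge\sqrt{A_T}]\le\gamma+\gamma\sqrt{\log(e/\gamma)}\le2\gamma\sqrt{\log(e/\gamma)} .
\]
Lemmas \ref{lem:pre} and \ref{lem:local} give the bound. The last claim follows from $h\mu-\nabla h=(q-\nabla h)+(h-\hat h)\mu$.
\end{proof}

If $\eta$ is finite, the Girsanov--Pinsker estimate of \cite[Lemma 4.3]{GTX} allows $\frac12\eta|g|_\infty\sqrt T$ as the last term instead. So the improved dependence on $\rho_0$ also holds under the guidance hypothesis of \cite{GTX}.

\subsection{Wasserstein bounds}\label{sc43}

The density formula \eqref{eq:dens} also controls transport distances. Let $k=\max(2,\log(1/\rho_0))$, and set
\begin{gather*}
\varepsilon_\infty^2:=\int_0^Tg(t)^2\,|s(t,\cdot)-\nabla\log p(t,\cdot)|_\infty^2\,dt,\\
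\delta_0:=\Big\|\frac{\pn}{p(T,\cdot)}-1\Big\|_{L^k(p(T,\cdot))},\qquad\delta_1:=\delta_0+\sqrt k\,\varepsilon_\infty .
\end{gather*}
We use the following result of Liu \cite{Liu}. If $\pi$ satisfies the Poincar\'e inequality $\Var_\pi\varphi\le C_P\int|\nabla\varphi|^2d\pi$, then $W_2^2(\psi\pi,\pi)\le2C_P\Var_\pi\psi$ for every probability density $\psi$.

\begin{theorem}\label{thm:W2}
Let Assumption \ref{as} hold, let $\pn\ll p(T,\cdot)$, and let $\pd^S$ satisfy a Poincar\'e inequality with constant $C_P$. If $\delta_1\le1/12$, $N>1$ and $\bar\beta^2\le2(N-1)$, then Algorithm \ref{algo} with $\lambda=0$ satisfies
\[
W_2(\pd^S,\hat p)\le\sqrt{2C_P}\,\Big(44\,\delta_1+\frac{\bar\beta}{\sqrt{N-1}}\Big).
\]
\end{theorem}

Unlike \cite[Theorem 4.6]{GTX}, this needs no contractivity of the drift and no log-concavity or negative moments of $h$. It measures the initial error in a different norm and gives no damping in $T$, so neither theorem contains the other.

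\begin{proof}
{\bf Step 1.} We have $dP/dP^\circ=(\pn/p(T,\cdot))(Y_0)\,\mathcal E_T$, where $\mathcal E$ is the stochastic exponential of the weighted score error. Let $\omega(t)$ be the part of $\varepsilon_\infty^2$ accumulated up to backward time $t$. Under $P^\circ$, and conditionally on $Y_0$, we have $\|\mathcal E_t\|_k^2\le e^{(k-1)\omega(t)}$. Zakai's inequality \cite{Zakai}, $\|\int\xi\cdot dB\|_k^2\le(k-1)\int\|\xi_t\|_k^2dt$, gives
\[
\|\mathcal E_T-1\|_k^2\le e^{(k-1)\varepsilon_\infty^2}-1 .
\]
Hence $\|dP/dP^\circ-1\|_k\le2\delta_1$. By Jensen's inequality, $\phi=d\pp/d\pd$ satisfies $\|\phi-1\|_{L^k(\pd)}\le2\delta_1$.

\smallskip\noindent
{\bf Step 2.} Let $\pi=\pd^S$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Since $\pi\le\pd/\rho_0$,
\[
\|\phi-1\|\le2\rho_0^{-1/k}\delta_1\le2e\delta_1\le\tfrac12 .
\]
So $\psi:=d\pp^S/d\pi=\phi/\int\phi\,d\pi$ satisfies $\chi:=\|\psi-1\|\le4e\delta_1$. The function $a$ in \eqref{eq:dens} has $\int a\psi\,d\pi=\theta$ and $0\le a\le1$. Thus $\|a\|^2\le\theta+\chi\|a\|$, which gives $\|a\|\le\sqrt\theta+\chi$. By Lemma \ref{lem:short}, $\theta\le\bar\beta^2/(4(N-1))\le1/2$. Therefore
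\[
\Big(\Var_\pi\frac{d\hat p}{d\pi}\Big)^{1/2}\le\frac{\|(1-a)\psi-1\|}{1-\theta}\le2(2\chi+\sqrt\theta)\le44\,\delta_1+\frac{\bar\beta}{\sqrt{N-1}},
\]
and Liu's inequality concludes the proof.
\end{proof}

\subsection{Lower bounds}\label{sc44}

All our examples use \emph{Gaussian models}. By this we mean that $f=0$, $g=1$, and $P$ is the exact time reversal of Brownian motion started from $\pp=\mathcal N(0,\mathrm{diag}(v_1,\dots,v_d))$. The coordinates of $Y$ are then independent, and the variables $U_j:=\Phi(Y_T^j/\sqrt{v_j})$ are independent and uniform. We first treat the pretraining term.

\begin{proposition}\label{prop:lowpre}
Fix a Gaussian model and a set $S$. For each $x\in(0,1)$ there are two data laws, both with $\rho_0=\rho$ and $\varepsilon^2=\rho(x^2+O(x^4))$, whose conditional laws on $S$ are at total variation distance $x$. Hence, as $x\to0$, any sampler that depends only on the pretrained model and $S$ has error at least $(1-o(1))\,\varepsilon/(2\sqrt{\rho_0})$ for one of them.
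\end{proposition}

\begin{proof}
Split $S$ into sets $S_+$ and $S_-$ of equal $\pp$-mass, and take
\[
p^\pm=\big(1\pm x(1_{S_+}-1_{S_-})\big)\pp .
\]
For these data laws, $dP^\circ/dP=(dp^\pm/d\pp)(Y_T)$ is bounded above and away from zero. So Girsanov's formula gives equality in \eqref{eq:KL}, and
\[
\varepsilon^2=2\KL(p^\pm,\pp)=\rho\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big].
\]
The two conditional laws are at distance $x$, so any output law is at distance at least $x/2$ from one of them.
\end{proof}

From now on $\pd=\pp$, so that $\varepsilon=0$. When the variances are well separated, the model reveals its coordinates one at a time.

\begin{lemma}\label{lem:reveal}
Fix $F\in L^2([0,1]^d)$ and $0\le m\le d$. If $(T-t)/v_j\to0$ for $j\le m$ and $(T-t)/v_j\to\infty$ for $j>m$, then
\[
\big\|\E[F(U)\mid\F_t]-\E[F(U)\mid U_1,\dots,U_m]\big\|_{L^2(P)}\to0 .
\]
\end{lemma}

\begin{proof}
The correlation of $Y^j_t$ and $Y^j_T$ is $(1+(T-t)/v_j)^{-1/2}$. It tends to $1$ for $j\le m$ and to $0$ otherwise. Mehler's formula gives the claim for products of Hermite polynomials in the variables $\Phi^{-1}(U_j)$. Their span is dense, and conditional expectations are contractions.
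\end{proof}

A \emph{rollout sampler} knows the pretrained model, the value of $\rho$, and bounds on $\beta$ and $\iota$. It successively generates trajectories
\[
dY_t=(\bar f+\bar gu_t)\,dt+\bar g\,dB_t,\qquad Y_0\sim\pn,
\]
each with fresh noise. It observes each trajectory, the values $q(t,Y_t)$ along it, and its final label $\one$. The control $u_t$ may depend on a random seed and on everything observed so far. After a number $\nu$ of rollouts, chosen by a stopping rule, the sampler returns one of the endpoints. Its \emph{energy} is the expectation of $\sum_{i\le\nu}\int_0^T|u_t^{(i)}|^2dt$.

We allow an arbitrary finite energy bound, which serves only to prevent one trajectory from scanning the whole space. By Proposition \ref{prop:sde} and Wald's identity, the sampler of Theorem \ref{thm:main} (ii) is a rollout sampler with energy at most $2(\rho^{-1/2}+\beta)^2$. The next theorem shows that it is exactly minimax as $\iota\to0$.

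\begin{theorem}\label{thm:low}
Let $1\le N\le1/(2\rho)$, and let $\beta_0>0$ satisfy $\Psi_N(\beta_0)<1/2$. For all $\Lambda<\infty$ and $\delta>0$, there are a Gaussian model on $\R^2$ and a finite family of pairs $(S,q)$, each with $\pp(S)=\rho$, $\iota\le\delta$ and $\beta\le\beta_0$, with the following property. If a rollout sampler has expected number of rollouts at most $N$ and energy at most $\Lambda$ on every member, then its total variation error is at least $\Psi_N(\beta_0)-\delta$ on some member.
\end{theorem}

\begin{proof}
We hide a region on which $S$ is more likely, and let $q$ ignore it until it is too late to steer there.

\smallskip\noindent
{\bf Step 1: the family.} Let $b=\sqrt{\beta_0^2+(N-1)^2}$, $w_0=N-b$, $w_1=N+b$ and $a=\Psi_N(\beta_0)/b$. Direct computation gives $0<w_0<w_1<1/\rho$ and
\[
aw_1+(1-a)w_0=1,\qquad a(1-a)(w_1-w_0)^2=\beta_0^2,\qquad a(w_1-N)=\Psi_N(\beta_0).
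\]
Perturb $a,w_0,w_1$, keeping the inequalities and the first identity, so that $a$ is rational, the second quantity is strictly below $\beta_0^2$, and the third exceeds $\Psi_N(\beta_0)-\delta/2$.

Fix integers $n<J$ with $aJ$ an integer. For small $r>0$, take $(v_1,v_2)=(1,r^2)$, $T=1/r$ and $t_1=T-r$. Define the \emph{cell} of $y$ by $c(y)=\lceil J\Phi(y_1)\rceil$. For $\mathcal A\subset\{1,\dots,J\}$ of size $aJ$, put $j(y)=1(c(y)\in\mathcal A)$ and
\[
S=\{y:\Phi(y_2/r)\le\rho w_{j(y)}\},\qquad q(t,y)=1(t\ge t_1)\,\big(0,\ \partial_2k_{j(y)}(t,y_2)\big),
\]
where $k_j(t,y_2)=P(U_2\le\rho w_j\mid Y_t^2=y_2)$ for $j=0,1$. Then $\pp(S)=\rho$ and $\pp^S(c\in\mathcal A)=aw_1$.

\smallskip\noindent
{\bf Step 2: the losses.} Call a trajectory \emph{clean} if its cell is constant on $[t_1,T]$. The $P$-probability $\pi_r$ of not being clean tends to zero as $r\to0$. Let $j_*=j(Y_{t_1})$ and
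\[
M'=\int_{t_1}^T\partial_2k_{j_*}\,dB^2=1(U_2\le\rho w_{j_*})-k_{j_*}(t_1,Y^2_{t_1}).
\]
Cleanness depends only on the first coordinate. So by independence,
\[
\E(M_T-M')^2\le\pi_r\,\E\int_{t_1}^T(\partial_2k_1-\partial_2k_0)^2dt\le\pi_r .
\]
On clean paths, $j_*=j(Y_T)$ and $\one=1(U_2\le\rho w_{j_*})$. By Lemma \ref{lem:reveal}, $k_j(t_1,Y^2_{t_1})\to\rho w_j$ and $H_0\to\rho$ in $L^2$. Therefore
\[
\one-H_0-M_T=\rho\,(w_{j(Y_T)}-1)+o_{L^2}(1).
\]
By \eqref{eq:iso}, all the finitely many instances have $\beta\le\beta_0$ and $\iota\le\delta$ for small $r$.

\smallskip\noindent
{\bf Step 3: the hidden cells are rarely found.} Draw $\mathcal A$ uniformly and run the sampler. Given $\mathcal A$ and the past, the relative entropy of a rollout with respect to $P$ is at most half its conditional expected energy. For any law $Q$ and event $E$, we have $Q(E)\log(1/P(E))\le\KL(Q,P)+\log2$. Summing over rollouts, the probability that some rollout is not clean is at most
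\[
\zeta_r:=\frac{\Lambda/2+N\log2}{\log(1/\pi_r)},
\]
which tends to zero as $r\to0$.

Let $C_i$ be the cell of rollout $i$ at time $t_1$. Suppose that $\nu\ge i$ and that the earlier rollouts were clean. Since $q=0$ before $t_1$, the Girsanov likelihood of the history up to the determination of $C_i$ depends on $\mathcal A$ only through the memberships of $C_1,\dots,C_{i-1}$. Given this history and these memberships, $\mathcal A$ is uniform among the consistent sets. So for $i\le n$, a new cell $C_i$ lies in $\mathcal A$ with conditional probability at most $aJ/(J-n)$.

If all rollouts are clean, the cell of the output is one of $C_1,\dots,C_\nu$. Since $\sum_i\Pr(\nu\ge i)\le N$ and $\Pr(\nu>n)\le N/n$,
\[
\Pr(\text{the cell of the output is in }\mathcal A)\le\frac{NaJ}{J-n}+\frac Nn+\zeta_r .
\]
Choose $n$ large, then $J$ large, then $r$ small, so that this is at most $Na+\delta/2$. For some $\mathcal A$, the error is then at least $aw_1-Na-\delta/2\ge\Psi_N(\beta_0)-\delta$.
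\end{proof}

Finally, we show that the ratio sampler does not attain this minimax rate.

\begin{proposition}\label{prop:lowratio}
Fix $\rho\le1/2$. In each of the following cases there are Gaussian models with $T=1$, $\pp(S)=\rho$ and $\iota$ arbitrarily small, and estimates $(\hat h,q)$, with the stated properties.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Given an integer $K\ge1$, put $\gamma_K=3\sqrt K\,4^{-K}$. Then $\hat h=h$ and $\beta=\gamma\le\gamma_K$, but
\[
\TV(\pp^S,\tilde p)\ge\tfrac1{18}\gamma_K\sqrt{\log(e/\gamma_K)} .
\]
\item $\beta=0$ and $\alpha$ is arbitrarily small, but $\tilde p(S)\le3\rho$.
\end{enumerate}
\end{proposition}

Thus neither the logarithm nor the dependence on $|\bar g\mu|_\infty$ can be dropped from Theorem \ref{thm:ratio}. On the same instances, one rollout of Algorithm \ref{algo} has error at most $\iota+\beta/2$.

\begin{proof}
(i) Take $d=2K$, $v_j=r^{2j-1}$, and $t_j=1-r^{2j}$ for $0\le j\le2K$. All limits are as $r\to0$. Lemma \ref{lem:reveal} applies at time $t_j$ with $m=j$. In particular, $\iota\to0$.

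Let $\xi_k=\operatorname{sign}(U_{2k-1}-\frac12)$ and $\kappa=\inf\{k\le K:U_{2k}\le c_k\}$, with $\inf\emptyset=\infty$. Choose the thresholds $c_k$ so that $P(k\le\kappa\le K)=\rho\,4^{1-k}$ for $1\le k\le K$. Set
\[
S=\{\kappa\le K\},\qquad w=1+\sum_{k=1}^Ka_k\xi_k1(\kappa\ge k),\qquad a_k=4^{k-K-1}.
\]
Then $\frac23\le w\le\frac43$ and $\E^Sw=1$. On $\{\kappa=k\}$ we have $|w-1|\ge\frac23a_k$, and $P^S(\kappa=k)\ge3\cdot4^{-k}$. Hence $\TV(w\pp^S,\pp^S)\ge K4^{-K}/4$.

Let $h_w(t,y)=\E[w\one\mid Y_t=y]$, and take $\mu=\nabla\log h_w$, $\hat h=h$ and $q=h\mu$. Started from $\rho^{-1}h_w(0,\cdot)\pn$, equation \eqref{eq:ratio} has terminal law $w\pp^S$. Since $h_w(0,Y_0)\to\rho$ in $L^2$, we get
\begin{equation}\label{eq:lowK}
\TV(\pp^S,\tilde p)\ge K4^{-K}/5\qquad\text{for small }r.
\end{equation}

To bound $\gamma$, let $G_t=(h_w/h)(t,Y_t)=\E^S[w\mid\F_t]$. Since $d\langle G\rangle=G^2|z|^2dt$,
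\[
\gamma^2=\E^S\int_0^TD|z|^2dt\le\frac94\,\E^S\int_0^TD\,d\langle G\rangle .
\]
Define
\[
D^{(j)}=\rho^{-1}P(S\mid U_1,\dots,U_j),\qquad G^{(j)}=1+\sum_{2k-1\le j}a_k\xi_k1(\kappa\ge k).
\]
Apply Lemma \ref{lem:reveal} to $\one$ and to $w\one$. Because $P^S\le P/\rho$, and $D^{(j)}$ takes finitely many values and is positive under $P^S$, we obtain $D_{t_j}-D^{(j)}\to0$ and $G_{t_j}-G^{(j)}\to0$ in $L^2(P^S)$.

We have $G^{(2k)}=G^{(2k-1)}$, $G^{(2K)}=w$ and $D\le1/\rho$. So the intervals $[t_{2k-1},t_{2k}]$ and $[t_{2K},T]$ contribute $o(1)$ to $\E^S\int D\,d\langle G\rangle$. On $[t_{2k-2},t_{2k-1}]$, we have $D^{(2k-1)}=D^{(2k-2)}$. By Doob's inequality under $P$, the oscillation of $D$ on this interval tends to zero in $L^2(P)$, and hence in $L^2(P^S)$. Also, $\langle G\rangle_T$ is bounded in $L^2(P^S)$, because $G$ is a bounded martingale. The contribution of this interval therefore converges to
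\[
a_k^2\,\E^S[D^{(2k-2)};\kappa\ge k]=a_k^2\,\frac{16^{1-k}}{P(\kappa\ge k)}\le2\cdot16^{-K}.
\]
Thus $\limsup\gamma^2\le\frac92K16^{-K}<\gamma_K^2$. Since $\log(e/\gamma_K)\le K\log4$, the claim follows from \eqref{eq:lowK}.

\smallskip
(ii) Take $d=1$, $v_1=r^2$, $S=\{U_1\le\rho\}$ and $q=\nabla h$. Let $\hat h=h$ before $t_1=1-r$, and $\hat h=1$ afterwards. Then $\beta=0$ and $\alpha^2\le r/\rho^2$. Started from $P_0^S$, the sampler has density
\[
D_{t_1}\exp\Big(H_T-H_{t_1}-\frac12\int_{t_1}^T|\nabla h|^2dt\Big)\le eD_{t_1}
\]
with respect to $P$; the exponential local martingale is bounded, and so is a martingale. Hence $\tilde p(S)\le\iota+e\,\E H_{t_1}^2/\rho$. By Lemma \ref{lem:reveal}, $\iota\to0$ and this bound tends to $e\rho<3\rho$.
\end{proof}

\section{Extensions}\label{sc5}

\subsection{Exact sampling on a time grid}\label{sc51}

The singular drift in \eqref{eq:sde} does not have to be discretized. Suppose that the pretrained model is run by an Euler scheme on a grid $0=t_0<\dots<t_n=T$. Let $P$ now be its continuous interpolation, with drift $\bar f_k=\bar f(t_k,Y_{t_k})$ on $[t_k,t_{k+1})$. Freeze $q_k=q(t_k,Y_{t_k})$ in the same way, and assume that $\E|q_k|^2<\infty$. Put $b_k^2=\int_{t_k}^{t_{k+1}}\bar g^2dt$ and $e_k=q_k/|q_k|$.

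\begin{proposition}
Let $\zeta_k\sim\mathcal N(0,I_3)$ and $\xi_k\sim\mathcal N(0,I_d)$ be independent. Under $\hat P$, the grid values of $(Y,L)$ have the law generated by
\begin{align*}
L_{t_{k+1}}&=\big|(L_{t_k},0,0)+b_k|q_k|\zeta_k\big|,\\
Y_{t_{k+1}}&=Y_{t_k}+(t_{k+1}-t_k)\bar f_k+b_k(I-e_ke_k^\top)\xi_k+\frac{L_{t_{k+1}}-L_{t_k}}{|q_k|}\,e_k .
\end{align*}
If $q_k=0$, the step is unguided and $L$ is unchanged.
\end{proposition}

\begin{proof}
By \eqref{eq:sde}, on $[t_k,t_{k+1}]$ the process $L/|q_k|$ is a three-dimensional Bessel process in the clock $\int\bar g^2dt$, driven by $e_k\cdot\hat B$. It is therefore distributed as the norm of a Brownian motion in $\R^3$ \cite[Chapter VI, \S3]{RY}. The components of $\hat B$ orthogonal to $e_k$ are independent of it, and $Y$ receives no guidance in those directions. The component of $Y$ along $e_k$ is determined by $dL=q_k\cdot(dY-\bar f_kdt)$.
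\end{proof}

Lemmas \ref{lem:short} and \ref{lem:acc} use only the martingale property of $H$ and $M$ and the continuity of $M$. So \eqref{eq:main} and the cost bounds hold for this recursion, with $\beta$ defined by \eqref{eq:iso} and $\varepsilon^2=2\KL(P^\circ,P)$. The grid affects the values of $\varepsilon$, $\iota$ and $\beta$, but contributes no further term.

\subsection{General weights and clipped guidance}\label{sc52}

The guidance estimate in Theorem \ref{thm:ratio} does not use the fact that $H_T$ is an indicator. It holds with the same proof for $h(t,y)=\E[w(Y_T)\mid Y_t=y]$ and $\rho=\E w(Y_T)>0$, where $w\ge0$ is bounded. It also holds on any time window, with no initial term if the sampler starts from the exact tilted marginal.

Suppose, as in \cite{Such}, that $|\nabla\log h|\le C$ on the window and that $\mu$ is the projection of $q/\hat h$ onto the ball of radius $C$, with $\hat h>0$. Then
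\[
|h\mu-\nabla h|\le2|q-\nabla h|+4C|\hat h-h| .
\]
If $\hat h\ge h/2$, this follows from
\[
|\mu-\nabla\log h|\le|q-\nabla h+(h-\hat h)\nabla\log h|/\hat h .
\]
Otherwise the left side is at most $2Ch\le4C(h-\hat h)$.

Now take estimates of $h$ and $\nabla h$ with mean-square errors at most $\epsilon$, and floor the first at $\sqrt\epsilon$. The floor increases its pointwise error by at most $\sqrt\epsilon$. Hence $\gamma^2=O(\epsilon)$, and the squared total variation error is $O(\epsilon\log(1/\epsilon))$ as $\epsilon\to0$, with constants depending only on $C$, $\rho$, $g$ and the window. This replaces the order $\epsilon^{m/(m+4)}$ in \cite[Corollary 6.1]{Such}, and requires no negative moment of $w$.

\end{document}
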